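# Modal Logic for Mutual Simulation and Minimal Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement quantifiers range over the ways in which agents can gain information, and simulation quantifiers over the ways in which they can lose it. Both can be eliminated in favour of basic modal logic. We ask what happens when the change is required to be minimal. With a trivial goal this gives a quantifier over mutual simulations, the changes that are refinements and simulations at once. We work with countable models with arbitrary accessibility relations, and with finite non-empty sets of atoms and agents. We show that three logics are many-one equivalent to true second-order arithmetic: modal logic with refinement, simulation and mutual simulation; refinement modal logic with minimal gain of information; and modal logic with minimal loss of information. One atom and one agent suffice, and truth in the two-state model of mutual factual ignorance is then equally hard. In contrast, minimal change is eliminable when its goal and its postcondition are Boolean combinations of negative formulas.

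## 1 Introduction

A refinement of a Kripke model is related to it by the **atoms** and **back** clauses of bisimulation, and a simulation by **atoms** and **forth**. Refinement modal logic [5] quantifies over the former, and the logic of [16] adds the latter. Van Ditmarsch, French, Galimullin and Kuijer [6] combine the two quantifiers with a modality for mutual factual ignorance, and give axioms reducing all three to basic modal logic. They propose reading refinement as belief expansion and simulation as belief contraction.

Theories of belief change normally demand that no more is changed than the goal requires. The quantifiers of [6] make no such demand: an agent who has to give up one belief may give up all of them. But the simulation preorder also compares the possible outcomes, so minimality can be defined without further structure. This suggests our question. *What is the logic of the closest simulations, and of the closest refinements, that achieve a given goal?*

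The question is non-trivial even for the goal $\top$. The closest outcomes are then the models that both refine and simulate the given one. Since **forth** and **back** may be witnessed by different relations, these models need not be bisimilar to it [9]. We thus obtain a third quantifier, over *mutual simulations*.

Evaluating a formula in the closest models of a goal is familiar from belief update [13, 10]. For S5, minimal change is studied in [3] and, by means of distances, in [1]. Information orders on Kripke models are used to define minimal knowledge in [12], and a recent treatment of contraction in dynamic epistemic logic is [4]. Nearest to our definitions are optimal repairs in description logic [2], where simulation can serve to compare the ways of removing unwanted existential consequences. Our positive result is in that spirit. Undecidability is known for other quantifiers, such as those over announcements [8] and over propositions [7]. To our knowledge, the logics of mutual simulation and of closest simulations and refinements have not been investigated.

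We show that minimality takes us from basic modal logic to second-order arithmetic, in either direction of change. When both quantifiers of [6] are present, mutual simulation already has this effect. For simulations we also find a narrow boundary. The operator is eliminable when applied to Boolean combinations of negative formulas, whereas one box in front of such combinations is enough for the lower bound.

Section 2 defines the logics. Section 3 establishes their basic properties and the elimination result, and Section 4 determines their complexity. Models are countable and their relations arbitrary, as in [6]. We assume finitely many atoms, which is exactly the case in which the mutual factual ignorance model is itself countable.

## 2 Syntax and Semantics

**Languages.** Let $P$ and $A$ be finite non-empty sets of atoms and agents. Formulas are given by

$$\varphi ::= q \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Box_b\varphi \mid \langle\leftleftarrows\rangle\varphi \mid \langle\rightrightarrows\rangle\varphi \mid \langle\approx\rangle\varphi \mid \langle\leftleftarrows\varphi\rangle\varphi \mid \langle\rightrightarrows\varphi\rangle\varphi,$$

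where $q\in P$ and $b\in A$. Dual operators are defined as usual, and $\mathcal L^\Box$ is the basic modal language. In $\langle\leftleftarrows\gamma\rangle\psi$ and $\langle\rightrightarrows\gamma\rangle\psi$ we call $\gamma$ the *goal* and $\psi$ the *postcondition*. As in [6], *negative* formulas are built from literals with $\wedge$, $\vee$ and the $\Diamond_b$. A *flat* formula is a Boolean combination of negative formulas.

Fix $p\in P$ and $a\in A$, and write $\Box,\Diamond$ for $\Box_a,\Diamond_a$. We use $\mathbf 0$ and $\mathbf 1$ for the valuations $\emptyset$ and $\{p\}$, and also for the conjunctions of literals describing them.

**Structures.** The letters $x,y,z,\dots$ denote countable pointed Kripke models, or *models* for short. The valuation of $x$ is that of its designated state. A *$b$-child* of $x$ results from moving the designated state along a $b$-edge. A *child* is an $a$-child, and descendants are taken along $a$-edges.

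We build models by specifying a valuation and countably many children. In particular, $[x_1,x_2,\dots]$ has valuation $\mathbf 0$, the listed children, and no $b$-children for $b\neq a$. When we add, delete or replace children, the children for other agents are kept. The *body* $x^-$ is $x$ with its children satisfying $p$ deleted.

Write $x\le y$ if some relation satisfying **atoms** and **forth** links $x$ to $y$. Then $y$ is a *simulation* of $x$, and $x$ is a *refinement* of $y$; we also say that $x$ is *below* $y$. We use throughout that $x\le y$ iff the valuations agree and, for each $b$, every $b$-child of $x$ is below a $b$-child of $y$. Write $x\approx y$ for $x\le y\le x$.

The *mutual factual ignorance model* $M^\circ$ has one state for each valuation, and all its relations are total. Every model is below the state of $M^\circ$ with the same valuation.

**Semantics.** A *$\gamma$-simulation* of $x$ is a model $y\ge x$ satisfying $\gamma$. It is *closest* if $y\le z$ for every $\gamma$-simulation $z$ of $x$ with $z\le y$. Reversing the order defines *$\gamma$-refinements* and *closest* $\gamma$-refinements. The clauses for $\mathcal L^\Box$ are standard, and

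$$\begin{array}{lll}
x\models\langle\leftleftarrows\rangle\psi &\text{iff}& y\models\psi\text{ for some }y\le x,\\
x\models\langle\rightrightarrows\rangle\psi &\text{iff}& y\models\psi\text{ for some }y\ge x,\\
x\models\langle\approx\rangle\psi &\text{iff}& y\models\psi\text{ for some }y\approx x,\\
x\models\langle\leftleftarrows\gamma\rangle\psi &\text{iff}& y\models\psi\text{ for some closest }\gamma\text{-refinement }y\text{ of }x,\\
x\models\langle\rightrightarrows\gamma\rangle\psi &\text{iff}& y\models\psi\text{ for some closest }\gamma\text{-simulation }y\text{ of }x.
\end{array}$$

Both $\langle\leftleftarrows\top\rangle\psi$ and $\langle\rightrightarrows\top\rangle\psi$ are equivalent to $\langle\approx\rangle\psi$.

A formula is *upward* if its truth passes from $x$ to every $y\geq x$, and *invariant* if it does not distinguish between $\approx$-related models. Negative formulas and formulas $\langle\leftleftarrows\rangle\psi$ are upward, and upward formulas are closed under $\wedge$, $\vee$ and $\Diamond$. Flat formulas are invariant, as are formulas beginning with one of the five operators above. By induction, all formulas are preserved by bisimulation.

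For an example, add a dead-end child to a state of $M^\circ$. The result is $\approx$-related to that state, but only the result satisfies $\Diamond\Box\bot$. So $M^\circ$ is a greatest simulation only up to $\approx$. This refutes the McKinsey principle for simulation stated in [6, Proposition 1(4)]: for $\varphi=\Diamond\Box\bot$, the formula $[\rightrightarrows]\langle\rightrightarrows\rangle\varphi$ is valid and $\langle\rightrightarrows\rangle[\rightrightarrows]\varphi$ is unsatisfiable.

## 3 Mutual Simulation and Minimal Change

**Mutual Simulation.** In front of a diamond, the new quantifier has a reduction law. In front of a box, it compares children with each other. Write $\mathsf C\varphi$ for $\langle\approx\rangle\Box\varphi$.

**Proposition 1.**

1. $\langle\approx\rangle\Diamond\varphi\leftrightarrow\Diamond\langle\leftleftarrows\rangle\varphi$ is valid.
2. $x\models\mathsf C\varphi$ iff for every child $y$ of $x$ there are a model $z\models\varphi$ and a child $y'$ of $x$ with $y\le z\le y'$. For upward $\varphi$, this says that every child is below a child satisfying $\varphi$.

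*Proof.* (1) If $x'\approx x$, every child of $x'$ is below a child of $x$. Conversely, adding a refinement of a child as a further child preserves the $\approx$-class.

(2) If $x\le x'\le x$ and $x'\models\Box\varphi$, then each child of $x$ is below a child $z$ of $x'$, which is below a child of $x$. Conversely, replace each child $y$ by a corresponding $z$. The result is $\approx$-related to $x$ and satisfies $\Box\varphi$. ∎

A *trace* of $x$ is the word over $A\times\mathcal P(P)$ read along a finite path from the designated state. Each letter records the agent of an edge and the valuation of its target. If $x\le y$, the traces of $x$ are traces of $y$. A *name* is an infinite word over this alphabet whose first letter is not of the form $(a,v)$ with $p\in v$. Write $\mathrm{Pref}(w)$ for the set of finite prefixes of $w$.

A *flag* is a model with valuation $\mathbf 1$ and no successors. Let $\hat t$ be $t$ with a flag added as a child. Given a name $w$, let $t_n$ be the path that starts with valuation $\mathbf 0$ and spells the first $n$ letters of $w$. Define

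$$\ell_w=\big[[\hat t_0],[\hat t_1],[\hat t_2],\dots\big],\qquad \delta=\mathsf C\Diamond p,\qquad \iota=\Diamond\top\wedge\mathsf C\delta\wedge\mathsf C\neg\delta .$$

**Proposition 2.** Every $\ell_w$ satisfies $\iota$. If $x\models\iota$, then $x$ has infinitely many children. Moreover, there are then infinitely many pairwise $\approx$-inequivalent models of $\Box\neg p$, each below a grandchild of $x$.

*Proof.* We have $[\hat t_n]\le[\hat t_n,t_{n+1}]\le[\hat t_{n+1}]$. The outer models satisfy $\delta$. The middle one does not, since $t_{n+1}\models\Box\neg p$ and $t_{n+1}\not\le\hat t_n$. Proposition 1 gives $\ell_w\models\iota$.

Suppose $x\models\iota$. Proposition 1 gives a chain $y_0\le z_0\le y_1\le z_1\le\cdots$, where the $y_i$ are children of $x$ and $z_i\models\delta$ iff $i$ is odd. With finitely many children, the chain would eventually stay in one $\approx$-class, contradicting the invariance of $\delta$.

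Choose a child $r_i$ of $z_{2i}$ that is below no $\Diamond p$-child of $z_{2i}$. Then $r_i\models\Box\neg p$, and $r_i$ is below a grandchild of $x$. Let $j>i$. As $z_{2i+1}\models\delta$, the model $r_i$ is below a $\Diamond p$-child of $z_{2i+1}$, and hence below one of $z_{2j}$. So $r_i\not\approx r_j$. ∎

Thus $\mathcal L^\Box$ with $\langle\approx\rangle$ lacks the finite model property. In particular, it cannot be reduced to $\mathcal L^\Box$.

**Minimal Change.** We identify closest models by the following criterion.

**Proposition 3.** Let $\mathcal F$ be a family of pairwise incomparable $\gamma$-simulations of $x$, such that every $\gamma$-simulation of $x$ is above a member of $\mathcal F$. Then the closest $\gamma$-simulations of $x$ are exactly the models of $\gamma$ that are $\approx$-related to a member of $\mathcal F$. The dual statement holds for refinements.

*Proof.* A closest $y$ is above some $f\in\mathcal F$, so $y\approx f$. Conversely, let $y\approx f\in\mathcal F$ and let $z\le y$ be a $\gamma$-simulation of $x$. Some $f'\in\mathcal F$ satisfies $f'\le z\le f$. Hence $f'=f$ and $y\le z$. ∎

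Flat goals include giving up $\Box_a\Box_b p$ while retaining $\Box_a p$. They are well behaved, even in infinite models.

**Proposition 4.** Let $\gamma$ be flat. Every $\gamma$-simulation of a model is above a closest one, and every $\gamma$-refinement is below a closest one. If $\psi$ is also flat, one can compute flat equivalents of $\langle\rightrightarrows\gamma\rangle\psi$ and $\langle\leftleftarrows\gamma\rangle\psi$.

*Proof.* Let $d$ bound the modal depths of $\gamma$ and $\psi$, and let $\le_d$ be simulation up to depth $d$. Its quotient is a finite computable poset $Q$. Write $\mathrm{cl}(x)$ for the class of $x$. Negative formulas of depth at most $d$ are preserved by $\le_d$, and the usual characteristic formulas for simulation define the principal upsets of $Q$. So flat formulas of depth at most $d$ correspond effectively to subsets of $Q$.

For $c\in Q$, choose a finite tree $c_{\min}$ of height at most $d$ in $c$. Obtain $c_{\max}$ by replacing each state at distance $d$ from the root with the state of $M^\circ$ that has its valuation. By induction on $d$,

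$$c_{\min}\le y\iff c\le\mathrm{cl}(y),\qquad y\le c_{\max}\iff\mathrm{cl}(y)\le c .$$

Two models with the same valuation have a join $\sqcup$, obtained by pooling their $b$-children for each $b$. They also have a meet $\sqcap$, their product restricted to pairs of states with equal valuations. These are joins and meets for both $\le$ and $\le_d$.

Let $c$ range over the minimal classes among those that are above $\mathrm{cl}(x)$ and satisfy $\gamma$. The model $x\sqcup c_{\min}$ has class $c$, and these models form a family as in Proposition 3. This proves existence. It also shows that $x\models\langle\rightrightarrows\gamma\rangle\psi$ iff one of these classes satisfies $\psi$, which is a computable condition on $\mathrm{cl}(x)$. For refinements use $x\sqcap c_{\max}$, with $c$ maximal among the classes that are below $\mathrm{cl}(x)$ and satisfy $\gamma$. ∎

## 4 Undecidability

We state the three results together and then give the reductions.

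**Theorem 5.** Let $P$ and $A$ be finite and non-empty. Satisfiability over countable models is many-one equivalent to true second-order arithmetic for the extension of $\mathcal L^\Box$ by each of the following:

- **(a)** $\langle\leftleftarrows\rangle$, $\langle\rightrightarrows\rangle$ and $\langle\approx\rangle$;
- **(b)** $\langle\leftleftarrows\rangle$ and the operators $\langle\leftleftarrows\gamma\rangle$, with goals from the same language;
- **(c)** the operators $\langle\rightrightarrows\gamma\rangle$, even if every goal has the form $\Box\chi$ with $\chi$ flat.

The same holds for validity, and for truth at any given state of $M^\circ$.

For the upper bounds, code countable models by sets of natural numbers. The relation $\le$ is then definable with one set quantifier, so the semantic clauses translate directly into second-order arithmetic.

It suffices to prove the lower bounds for satisfiability. Those for validity follow by negation. All three languages express $\langle\approx\rangle$, in case (c) with the goal $\Box\top$. By Proposition 1, $\varphi$ is satisfiable iff $\langle\approx\rangle\Diamond\varphi$ holds at the given state of $M^\circ$.

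### 4.1 Grids and Tags

The *grid* is $(\mathbb N^2,E,N)$, where $E$ and $N$ are the two successor relations. We recall a standard fact about monadic second-order logic (MSO).

> **(G)** From a sentence $\alpha$ of second-order arithmetic one can compute an MSO sentence $\sigma_\alpha$ that holds in the grid if $\alpha$ is true, and has no model if $\alpha$ is false.

Indeed, MSO characterizes the grid. It says that $E$ and $N$ are commuting injective total functions, and that every point is reachable from a point whose $E$-orbit avoids the range of $N$ and whose $N$-orbit avoids the range of $E$. Rows, columns and the diagonal are definable, so subsets of the grid code arbitrary binary relations on an axis. Quantification over these defines addition and multiplication.

We represent set variables by small subtrees, adapting the way in which refinement imitates propositional quantification in [5]. The *tag* $\tau_i$ is the $a$-path with valuations $\mathbf 1\,\mathbf 0^i\,\mathbf 1$. Distinct tags are incomparable. Let $m_i$ be the negative formula saying that $\tau_i$ is below some child. A model *carries* $i$ if it satisfies $m_i$. Write $x+i$ for $x$ with the additional child $\tau_i$. Then $x+i\le y$ iff $x\le y$ and $y$ carries $i$.

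Each reduction uses a finite set $I$ of tags, denoted by convenient symbols. It contains two tags $X,\bar X$ for each variable $X$ in use. Let $\mathsf{tidy}\in\mathcal L^\Box$ say that every child satisfying $p$ is bisimilar to a tag in $I$. For tidy $x$ and $y$,

$$x\le y\quad\text{iff}\quad x^-\le y^-\text{ and }y\text{ carries every tag that }x\text{ carries}.\tag{1}$$

### 4.2 Closest Simulations

We prove (c). Take an MSO sentence in one binary relation $\lhd$, with no variable bound twice. Let $I$ consist of the tags for its individual and set variables, those for a further variable $Z$, and three tags $L,R,*$. Put

$$\mathsf{init}=\Diamond\top\wedge\Box\Big(\mathsf{tidy}\wedge\bigwedge_{i\in I\setminus\{L,R\}}\neg m_i\Big).$$

Fix $x\models\mathsf{init}$, and let $K$ be the set of its children, preordered by $\le$. Since $K$ need not have maximal elements, we work with regular open sets, as in forcing. For $U\subseteq K$, let $U^\perp$ be the set of children that are below no member of $U$. The sets with $U=U^{\perp\perp}$ are upsets. They form a complete Boolean algebra $B$, with intersection as meet and $\perp$ as complement.

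For $U,V\in B$, put $U\lhd V$ if for every $c\in U$ there is $d\in V$ with $c^-\le d^-$. Let $G(x)$ be the possibly empty structure consisting of the atoms of $B$ with the relation $\lhd$.

An *assignment* $g$ maps some of the variables into $B$. The set

$$K_g=\bigcap_{X\in\mathrm{dom}(g)}\big(g(X)\cup g(X)^\perp\big)$$

is a cofinal upset of $K$, being a finite intersection of such sets. For $c\in K_g$, obtain $c_g$ by adding, for each assigned $X$, the tag $X$ if $c\in g(X)$ and the tag $\bar X$ otherwise. Comparable members of $K_g$ receive the same tags. Hence, by (1), $c_g\le d_g$ iff $c\le d$. Let $x_g$ be $x$ with its children replaced by the models $c_g$ for $c\in K_g$.

Write $\mathsf E_X$ for the operator $\langle\rightrightarrows\Box(m_X\vee m_{\bar X})\rangle$.

**Proposition 6.** Let $X\notin\mathrm{dom}(g)$ and let $\psi$ be invariant. Then $x_g\models\mathsf E_X\psi$ iff $x_{g[X\mapsto U]}\models\psi$ for some $U\in B$.

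*Proof.* Abbreviate $x_{g[X\mapsto U]}$ to $x_U$. We check the hypotheses of Proposition 3 for this family. Each $x_U$ satisfies the goal, and $x_g\le x_U$ by cofinality.

Suppose $x_U\le x_V$. Every member of $U\cap K_g$ is then below a member of $V$. Thus the upset $U\cap V^\perp$ misses the cofinal set $K_g$, and so is empty. Likewise $U^\perp\cap V$ is empty. Hence $U=V$.

Now let $z\ge x_g$ satisfy the goal. Put

$$D=\{c\in K_g : c_g+\bar X\text{ is below no child of }z\}.$$

This is an upset. For $d\in D$, the model $d_g$ is below a child of $z$, which must carry $X$. So $d_g+X$ is below that child. Let $U=D^{\perp\perp}$, so that $U\in B$ and $U^\perp=D^\perp$. If $c\in U\cap K_g$, then $c$ is below some $d\in D$, and so $c_g+X$ is below a child of $z$. If $c\in U^\perp\cap K_g$, then $c\notin D$, and so $c_g+\bar X$ is below a child of $z$. Therefore $x_U\le z$. ∎

Define a translation, commuting with the Boolean connectives, by

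$$\begin{aligned}
(v\in X)^*&=\Diamond(m_v\wedge m_X),\qquad (v=w)^*=\Diamond(m_v\wedge m_w),\\
(v\lhd w)^*&=\Big\langle\rightrightarrows\Box\big(m_w\to\textstyle\bigwedge_{i\in I}m_i\big)\Big\rangle\,\Box(m_v\to m_*),\\
(\exists X\sigma)^*&=\mathsf E_X\sigma^*,\\
(\exists v\,\sigma)^*&=\mathsf E_v\Big(\Diamond m_v\wedge\neg\mathsf E_Z\big(\Diamond(m_v\wedge m_Z)\wedge\Diamond(m_v\wedge m_{\bar Z})\big)\wedge\sigma^*\Big).
\end{aligned}$$

All translations are invariant, and all goals have the form required in (c).

**Proposition 7.** If $x\models\mathsf{init}$, then $x\models\sigma^*$ iff $G(x)\models\sigma$.

*Proof.* We use induction on subformulas, evaluating at $x_g$. Here $g$ assigns the variables in whose scope the subformula lies, and gives atoms of $B$ to individual variables. A set variable $X$ denotes the set of atoms contained in $g(X)$. Every set of atoms arises in this way, from its join.

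By cofinality, $x_g\models\Diamond(m_X\wedge m_Y)$ iff $g(X)$ meets $g(Y)$, and similarly for $\bar Y$ and $g(Y)^\perp$. This settles membership and equality. Proposition 6 settles the quantifiers: the first two conjuncts under $\mathsf E_v$ say that the value of $v$ is non-zero and cannot be split.

For $v\lhd w$, let $y$ result from $x_g$ by adding all tags in $I$ to the children carrying $w$. Then $y$ satisfies the goal and is below every simulation of $x_g$ that does. So the closest such simulations are the models $z\approx y$ of the goal.

Suppose one of them satisfies $\Box(m_v\to m_*)$, and let $c\in g(v)$. Choose $c'\ge c$ in $K_g$. Then $c'_g$ is below a child of $z$, which carries $v$ and therefore $*$. That child is below a child of $y$ carrying $*$, which comes from some $d\in g(w)$. Hence $c^-\le d^-$.

Conversely, suppose $g(v)\lhd g(w)$. By (1) and cofinality, every child of $y$ carrying $v$ but not $w$ is below a child carrying $w$. Deleting the former children gives a model $z\approx y$ of both the goal and the postcondition. ∎

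Every non-empty countable poset $(J,\sqsubseteq)$ without three-element chains is isomorphic to some $G(x)$. To see this, assume $J\subseteq\mathbb N$, and let $\omega_k$ be the $a$-path with valuations $\mathbf 0^{k+1}\mathbf 1$. Let $c_n$ be $[\omega_k:k\sqsubseteq n]$, with the tag $L$ added if $n$ is minimal and the tag $R$ otherwise. Then $c_k^-\le c_n^-$ iff $k\sqsubseteq n$, while the $c_n$ themselves are pairwise incomparable. For $x=[c_n:n\in J]$, the algebra $B$ is therefore the powerset of $K$, and $G(x)\cong J$.

Finally, the grid is first-order definable inside such a poset. In the undirected grid graph, attach between one and nine pendant vertices to each point, so as to code its coordinates modulo 3. This makes the grid points, $E$ and $N$ definable. Then pass to the vertex–edge incidence poset. Let $\sigma$ be $\sigma_\alpha$ rewritten through these definitions. By (G) and Proposition 7, $\mathsf{init}\wedge\sigma^*$ is satisfiable iff $\alpha$ is true. This proves (c).

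In this reduction every goal is false where its operator is evaluated. So (c) also holds under the convention that a model already satisfying the goal is left unchanged.

### 4.3 Names

Refinement can damage the subtrees that we want to compare. For (a) and (b) we therefore represent objects by names, whose integrity can be tested. This subsection uses only $\langle\leftleftarrows\rangle$ and $\langle\approx\rangle$.

A *port* is a model of

$$\pi=\mathbf 0\wedge\Box\big(\neg p\to(\mathbf 0\wedge\Box(\neg p\to(\mathbf 0\wedge\Diamond\mathbf 1)))\big).$$

Its *tips* are the $\neg p$-children of its $\neg p$-children. The *code* $W(u)$ of a port $u$ is the set of traces of the bodies of its tips. Codes are prefix-closed, and $u\le u'$ implies $W(u)\subseteq W(u')$. The model $\ell_w$ is a port with code $\mathrm{Pref}(w)$, and it is below every port whose code contains $\mathrm{Pref}(w)$. Put

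$$\lambda=\langle\leftleftarrows\rangle(\Box\mathbf 0\wedge\Box\Box\mathbf 0\wedge\iota).$$

**Proposition 8.** A port satisfies $\lambda$ iff its code is infinite.

*Proof.* An infinite code contains some $\mathrm{Pref}(w)$, by König's lemma. Then $\ell_w$ witnesses $\lambda$.

Conversely, let $u\models\lambda$. Proposition 2 gives infinitely many inequivalent models of $\Box\neg p$, each below a tip of $u$ and hence below its body. Their traces lie in $W(u)$. Up to bisimulation, only finitely many models have all their traces shorter than a given bound. So $W(u)$ is infinite. ∎

Let $\beta_0=\pi\wedge\lambda$ and $\beta_{k+1}=\mathbf 0\wedge\Box\beta_k$. For $k\in\{1,2\}$, a *$k$-bundle* is a model of $\beta_k$. Its *ports* are its descendants at depth $k$. A collection of ports is *uniform* if they all have the code $\mathrm{Pref}(w)$ for a single name $w$.

Let $\mathsf{bare}_k\in\mathcal L^\Box$ express the following:

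- all descendants at depth at most $k+2$ have valuation $\mathbf 0$;
- those at depth at most $k+1$ have no $b$-children for $b\ne a$;
- each one at depth $k+2$ has a $p$-child, and all its $p$-children are flags.

Define

$$\mathsf{one}_k=[\leftleftarrows]\big((\mathsf{bare}_k\wedge\Diamond^k\lambda)\to\mathsf C\Diamond^{k-1}\lambda\big).$$

**Proposition 9.** A $k$-bundle satisfies $\mathsf{one}_k$ iff its ports are uniform.

*Proof.* Suppose they are not uniform. Choose a name $w$ such that some code contains $\mathrm{Pref}(w)$. All codes are infinite and prefix-closed, so some code contains a word outside $\mathrm{Pref}(w)$. Let $t$ be the path starting with $\mathbf 0$ and spelling that word, and put $u=[[\hat t\,]]$. This port is below a port of the bundle, has a finite code, and is not below $\ell_w$. By Propositions 1 and 8, the refinement $[u,\ell_w]$ for $k=1$, or $[[u],[\ell_w]]$ for $k=2$, falsifies the implication.

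Now suppose all codes equal $\mathrm{Pref}(w)$, and let $y$ be a refinement satisfying $\mathsf{bare}_k\wedge\Diamond^k\lambda$. Its descendants at depth $k$ are ports with codes contained in $\mathrm{Pref}(w)$. One of them, say $u$, has an infinite code. Let $r$ be a child of $y$ on a path to $u$, so that $r=u$ if $k=1$.

Let $u'$ be one of these ports with a finite code. Choose a tip $t$ of $u$ whose body has a trace at least as long as every word in $W(u')$. Every tip of $u'$ is below $t$: its body is simulated by the path with that trace, and its flags by a flag of $t$. By $\mathsf{bare}_k$ it follows that $u'\le u$.

Consequently every child of $y$ that fails $\Diamond^{k-1}\lambda$ is below $r$, which satisfies that formula. So $y\models\mathsf C\Diamond^{k-1}\lambda$. ∎

For upward $\theta$, put

$$\mathsf{one}_k(\theta)=[\leftleftarrows]\big((\beta_k\wedge\Box^k\theta)\to\mathsf{one}_k\big).$$

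In a $k$-bundle, this says that the ports satisfying $\theta$ are uniform. For one direction, delete the other ports. For the other, every port of a refinement satisfying the antecedent is below a $\theta$-port, and $\mathrm{Pref}(w)$ has no proper infinite prefix-closed subset.

**Tables.** Let $I$ contain three tags $\mathsf s,\mathsf e,\mathsf n$, called *roles*, and let $\mathsf{role}$ say that exactly one of them is carried. A *table* is a model of

$$\mathsf{tab}=\beta_2\wedge\Box\Box(\mathsf{tidy}\wedge\mathsf{role})\wedge\Box\bigwedge_{\rho\in\{\mathsf s,\mathsf e,\mathsf n\}}\big(\Diamond m_\rho\wedge\mathsf{one}_1(m_\rho)\big).$$

Its children are *rows*. Each port has the code $\mathrm{Pref}(w)$ for a unique $w$, which we call its name. Each row determines a triple $(s,e,n)$ of names, one for each role. The structure $S(h)$ of a table $h$ consists of the names occurring in $h$, with $(s,e)\in E$ and $(s,n)\in N$ for every such triple. Adding tags from $I$ to ports, or removing them, preserves tables and their triples, provided that the roles are untouched. Monotonicity of codes gives the following.

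> **(M)** If $h\le h'$ are tables, every row $r$ of $h$ is below a row $r'$ of $h'$ with the same triple. Each port of $r$ is below a port of $r'$ with the same name and at least the same tags.

For tags $i,j$ and a variable $X$, define

$$\begin{aligned}
\mathsf{share}(i,j)&=\langle\leftleftarrows\rangle(\beta_2\wedge\mathsf{one}_2\wedge\Diamond\Diamond m_i\wedge\Diamond\Diamond m_j),\\
\mathsf{col}_X&=\Box\Box(m_X\vee m_{\bar X})\wedge\neg\mathsf{share}(X,\bar X).
\end{aligned}$$

A table satisfies $\mathsf{share}(i,j)$ iff a port carrying $i$ and a port carrying $j$, possibly the same port, have the same name. Given such ports, delete all others. Conversely, the witnessing ports of a refinement are below ports of the table with their tags and their common name. Thus, in a table $h\models\mathsf{col}_X$, there is a set $X^h$ of names whose ports carry $X$ and not $\bar X$, while all other ports carry $\bar X$ and not $X$.

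### 4.4 Closest Refinements

We prove (b). Put $\sigma_\alpha$ in the form $Q_1X_1\cdots Q_nX_n\,\mu$, with set variables only, where $\mu$ is a Boolean combination of inclusions $X\subseteq Y$, $E[X]\subseteq Y$ and $N[X]\subseteq Y$. This is possible since singletons and the two relations are definable from these inclusions. To each inclusion we associate a formula $\theta$ that detects a violation in a row. These formulas are, respectively,

$$\Diamond(m_X\wedge m_{\bar Y}),\qquad \Diamond(m_{\mathsf s}\wedge m_X)\wedge\Diamond(m_{\mathsf e}\wedge m_{\bar Y}),\qquad \Diamond(m_{\mathsf s}\wedge m_X)\wedge\Diamond(m_{\mathsf n}\wedge m_{\bar Y}).$$

For $0\le i\le n$, let

$$\mathsf{stage}_i=\mathsf{tab}\wedge\bigwedge_{j\le i}\mathsf{col}_{X_j}\wedge\bigwedge_{j>i}\Box\Box(m_{X_j}\wedge m_{\bar X_j}).$$

Suppose $h\models\mathsf{stage}_{i-1}$, and let $U$ be a set of names of $h$. Obtain $h_U$ by removing $\bar X_i$ from the ports with names in $U$, and $X_i$ from the others. Then $h_U\le h$ and $h_U\models\mathsf{stage}_i$. The triples and the values of earlier variables are unchanged, and $X_i^{h_U}=U$.

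Obtain $\sigma_\alpha^\flat$ by replacing $\exists X_i$ with $\langle\leftleftarrows\mathsf{stage}_i\rangle$, replacing $\forall X_i$ with its dual, and replacing each inclusion with the corresponding $\neg\Diamond\theta$.

**Proposition 10.** If $h\models\mathsf{stage}_0$, then $h\models\sigma_\alpha^\flat$ iff $S(h)\models\sigma_\alpha$.

*Proof.* At stage $n$ the translation of $\mu$ is correct by construction. The translations of all subformulas are invariant. By downward induction on the stage, it therefore suffices to check, for $h\models\mathsf{stage}_{i-1}$, that the tables $h_U$ satisfy the hypotheses of Proposition 3 for refinements with goal $\mathsf{stage}_i$.

If $h_U\le h_V$, then (M), applied to the tags $X_i$ and $\bar X_i$, gives $U=V$. Next let $z\le h$ satisfy $\mathsf{stage}_i$, and put $U=X_i^z$. Match the rows and ports of $z$ with those of $h$ as in (M). If a port $u$ is matched with $u'$, the tag removed from $u'$ in $h_U$ is not carried by $u$. By (1), $u$ remains below the modified port. Hence $z\le h_U$. ∎

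Choose distinct names $w_v$ for the points $v$ of the grid. The *grid table* has, for each $v$, the row

$$[\ell_{w_v}+\mathsf s,\ \ell_{w_{E(v)}}+\mathsf e,\ \ell_{w_{N(v)}}+\mathsf n],$$

with all tags $X_j,\bar X_j$ added to every port. It satisfies $\mathsf{stage}_0$, and its structure is the grid. By (G), $\mathsf{stage}_0\wedge\sigma_\alpha^\flat$ is satisfiable iff $\alpha$ is true. This proves (b).

### 4.5 Refinement, Simulation, and Mutual Simulation

We prove (a). An unrestricted refinement may delete rows while choosing a set. We use the simulation quantifier to detect the loss of any row that matters.

Add tags $o,\dagger,Z,\bar Z$ to $I$, where $Z$ is a new variable, and put

$$\begin{aligned}
\mathsf{fun}&=[\leftleftarrows]\big((\mathsf{tab}\wedge\mathsf{one}_2(m_{\mathsf s}))\to(\mathsf{one}_2(m_{\mathsf e})\wedge\mathsf{one}_2(m_{\mathsf n}))\big),\\
\mathsf{rooted}&=\mathsf{tab}\wedge\mathsf{fun}\wedge\Diamond\Diamond(m_{\mathsf s}\wedge m_o)\wedge\mathsf{one}_2(m_o)\wedge\Box\Box\neg(m_Z\vee m_{\bar Z}).
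\end{aligned}$$

A table satisfies $\mathsf{fun}$ iff rows with the same first name have the same triple. One direction follows by keeping just two rows, and the other from (M).

In a rooted table $h$, the ports carrying $o$ have a common name, the *start*. A name is *reachable* if a finite sequence of $E$- and $N$-steps leads to it from the start. Let $S_0(h)$ be the restriction of $S(h)$ to the reachable names. A row is *live* if its first name is reachable. The table is *complete* if every reachable name is the first name of a row.

> **(R)** If $h\le h'$ are rooted tables and $h$ is complete, then they have the same reachable names and the same triples of live rows.

Indeed, by (M) they have the same start, and every triple of $h$ occurs in $h'$. By $\mathsf{fun}$, no other triple of $h'$ has the same first name. The claim follows by induction on the distance from the start.

A *row test* is a conjunction of formulas $\Diamond\bigwedge_{i\in J}m_i$, where $J\subseteq I\setminus\{Z,\bar Z\}$. For a row test $\theta$, define

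$$\begin{aligned}
\mathsf{live}(\theta)=\neg\langle\rightrightarrows\rangle\Big(&\mathsf{tab}\wedge\mathsf{col}_Z\wedge\Box\Box(m_o\to m_Z)\\
&\wedge\Box\big(\Diamond(m_{\mathsf s}\wedge m_Z)\to(\Box m_Z\wedge\neg\theta)\big)\Big),
\end{aligned}$$

and put

$$\mathsf{complete}=\neg\langle\rightrightarrows\rangle\big(\mathsf{rooted}\wedge\mathsf{live}(\Diamond m_\dagger)\wedge\neg\mathsf{share}(\dagger,\mathsf s)\big).$$

**Proposition 11.** Let $h$ be a rooted table.

1. $h\models\mathsf{live}(\theta)$ iff some live row satisfies $\theta$.
2. If no port of $h$ carries $\dagger$, then $h\models\mathsf{complete}$ iff $h$ is complete.

*Proof.* (1) If no live row satisfies $\theta$, add $Z$ to the ports with reachable names and $\bar Z$ to the others. This simulation refutes $\mathsf{live}(\theta)$.

Conversely, let $h'\ge h$ satisfy the formula under the quantifier. By (M), $Z^{h'}$ contains the start of $h$. Suppose the first name of a row $r$ of $h$ lies in $Z^{h'}$, and take $r'\ge r$ as in (M). Then $r'\models\Box m_Z\wedge\neg\theta$. So all names of $r$ lie in $Z^{h'}$, and $r\not\models\theta$ because $\theta$ is upward. By induction this applies to every live row.

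(2) Suppose a reachable name $w$ is not a first name. It is not the start, so it occurs at a port of a live row. Adding $\dagger$ to this port gives a simulation that refutes $\mathsf{complete}$, by (1).

Conversely, let $h$ be complete, and let $h'\ge h$ satisfy $\mathsf{rooted}\wedge\mathsf{live}(\Diamond m_\dagger)$. By (1), some port of $h'$ with a reachable name carries $\dagger$. By (R) and completeness, this name is also the first name of a row of $h'$. So $h'\models\mathsf{share}(\dagger,\mathsf s)$. ∎

Let

$$\mathsf{safe}_i=\mathsf{stage}_i\wedge\mathsf{rooted}\wedge\Box\Box\neg m_\dagger\wedge\mathsf{complete}.$$

Translate each inclusion as $\neg\mathsf{live}(\theta)$, with $\theta$ as in Section 4.4. Put $(\exists X_i\,\sigma)^\sharp=\langle\leftleftarrows\rangle(\mathsf{safe}_i\wedge\sigma^\sharp)$, and treat $\forall X_i$ dually.

**Proposition 12.** If $h\models\mathsf{safe}_0$, then $h\models\sigma_\alpha^\sharp$ iff $S_0(h)\models\sigma_\alpha$.

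*Proof.* We use downward induction on $i$ for tables $h\models\mathsf{safe}_i$, interpreting each $X_j$ with $j\le i$ by the reachable part of $X_j^h$. The names in live rows are exactly the reachable names. So the case $i=n$ follows from Proposition 11.

Let $h\models\mathsf{safe}_{i-1}$. For every set $U$ of reachable names, the refinement $h_U$ satisfies $\mathsf{safe}_i$ and gives $X_i$ the value $U$, while preserving the structure and the earlier values. Conversely, let $z\le h$ satisfy $\mathsf{safe}_i$. Then $z$ is complete, so $S_0(z)=S_0(h)$ by (R). By (M), the two tables agree on the reachable part of each $X_j$ with $j<i$. Hence the guarded refinement quantifier has precisely the effect of choosing a subset of $S_0(h)$ for $X_i$. ∎

In the grid table, add $o$ to the $\mathsf s$-port of the row for $(0,0)$. The result satisfies $\mathsf{safe}_0$, and all its names are reachable. By (G), $\mathsf{safe}_0\wedge\sigma_\alpha^\sharp$ is satisfiable iff $\alpha$ is true. This proves (a) and completes the proof of Theorem 5. ∎

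## 5 Conclusion and Discussion

Quantifying over all gains and losses of information stays within basic modal logic. Restricting to minimal ones allows a formula to compare alternatives to unbounded depth. Over countable models with finitely many atoms and agents, each of the three logics in Theorem 5 is as hard as second-order arithmetic, so none is recursively axiomatizable. Flat goals and postconditions give a setting in which minimal change exists whenever the goal is attainable, and can be eliminated.

Part (c) does not owe its undecidability to infinite models. A finite $x$ has a finite $G(x)$, and the incidence poset of every non-empty finite graph comes from a finite $x$. By Proposition 7 and Trakhtenbrot's theorem [15], in its version for graphs (see [11] for the coding), it is undecidable whether a formula of that language has a finite model. The reductions for (a) and (b) use infinite branching, and we leave their finite versions open.

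We also leave open whether modal logic with $\langle\approx\rangle$ alone is decidable. Its formula $\iota$ is not expressible even in the modal $\mu$-calculus, which has the finite model property [14]. Finally, the meaning of the quantifiers depends on the models over which they range. Infinitely many atoms, and the classes S5 and KD45, therefore require separate treatment.
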